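# Sharp Limits on Jump-Robust Coarsening for H(curl) Multigrid with Vertex-Patch Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Brannick, Falgout, Kahl, and Schroder proved a two-grid bound for $H(\mathrm{curl})$ that is independent of jumps in the curl–curl coefficient, provided that a smoothing assumption holds. We determine how many coarse variables such a bound requires with their vertex-patch smoother. We consider lowest-order edge elements, a constant mass coefficient, and an arbitrary elementwise constant curl–curl coefficient. The critical ratio of coarse to fine unknowns is $1/9$ on uniform triangles, $1/8$ on uniform squares and cubes, and $13/84$ on the Freudenthal tetrahedral mesh. Its supremum over shape-regular, quasi-uniform tetrahedral families is $1/4$. On the uniform meshes, a periodic two-valued coefficient defeats every coarse correction below the critical ratio. Above it, a coefficient-dependent construction gives sparse interpolation and uniform two-grid convergence. The nodal coarsenings of Shen et al. keep at most $1/7$ of the unknowns on the Freudenthal mesh, so no interpolation makes them jump-robust there with this smoother.

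**Key words.** algebraic multigrid, $H(\mathrm{curl})$, coefficient jumps, overlapping Schwarz smoother, lower bounds

## 1. Introduction

A multigrid solver for a sparse system $A\mathbf u=\mathbf f$ divides its work between relaxation and coarse-grid correction. The coarse space must therefore be large enough to hold the errors that relaxation cannot reduce. For $H(\mathrm{curl})$ problems with a small mass term, pointwise relaxation misses all discrete gradients. The smoothers of Hiptmair [9] and of Arnold, Falk, and Winther [1] repair this by working on the edges around each vertex. Jones and Lee [11] addressed variable coefficients on structured grids by making the interpolation depend on the operator.

Shen et al. [17] pursue robustness to curl–curl coefficient jumps within generalized algebraic multigrid (AMG) [7]. Their coarse variables are signed sums along two-edge paths, obtained from a refinement or from an algebraic nodal coarsening. They prove that harmonic extension of these variables is stable independently of the jumps. A uniform two-grid bound follows under a smoothing assumption [17, (3.6) and Corollary 3.4]. In three dimensions their interpolation is dense, and they propose sparsifying it as the next step. They also observe that the smoothing constant grows from about $3$ to about $4\times10^3$ with the contrast, and they leave its analysis open.

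Other work chooses the coarse space spectrally. For a fixed smoother, the best coarse space of a given size is spanned by generalized eigenvectors [4]. Local eigenproblems yield practical coarse spaces for $H(\mathrm{curl})$ [3, 12, 14]. For scalar diffusion, Graham and Hagger [8] bounded the number of small preconditioned eigenvalues in terms of the coefficient regions. Chung, Jiang, and Wang [5] relate low modes of high-contrast Maxwell eigenproblems to Betti numbers of the inclusions. To our knowledge, the worst-case coarse dimension required by the standard $H(\mathrm{curl})$ smoothers has not been determined.

We determine it here, to leading order, for the smoother used in [17]. The *critical fraction* $\theta_*$ is the infimum of the coarse-to-fine ratios at which two-grid convergence can be uniform in the mesh size and the coefficients. The interpolation may be dense and may depend on the coefficients in any way. Corollary 4.4 gives the following values.

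| Mesh family | Fraction kept by doubling $h$ | Critical fraction $\theta_*$ |
|---|---|---|
| Uniform triangles | $1/4$ | $1/9$ |
| Uniform squares | $1/4$ | $1/8$ |
| Uniform cubes | $1/8$ | $1/8$, not attained |
| Freudenthal tetrahedra | $1/8$ | $13/84$ |

Every shape-regular, quasi-uniform tetrahedral family has $\theta_*<1/4$, and the constant $1/4$ is best possible.

Standard coarsening thus leaves enough room in two dimensions, but not on the two uniform three-dimensional meshes. Both coarsenings of [17] have at most one coarse variable per vertex, which is at most $12/84$ of the unknowns on the Freudenthal mesh. Their smoothing assumption therefore fails there for every choice of coarse nodes and paths, and no interpolation restores uniform convergence (Corollary 3.6).

The lower bounds start from a known principle: a nearly singular problem requires its kernel to split among the relaxation subspaces [16, 13]; see also [2]. We count the dimensions that fail to split and construct patterns that maximize this count. The matching upper bounds come from an algorithm that processes the elements in order of their coefficients. Ordering by weight to obtain weight-independent constants is a familiar device for scalar problems; compare [18].

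Our lower bounds concern contraction numbers for coefficients that vary at the mesh scale. They do not cover larger patches, and they do not bound conjugate gradient iteration counts. Our upper bounds are two-level results.

Section 2 fixes the setting. Section 3 proves the lower bounds, Section 4 gives the matching construction, and Section 5 concludes.

## 2. Background

### 2.1. The curl–curl equation

On $\Omega=(0,1)^d$, $d\in\{2,3\}$, consider

$$
\nabla\times(\mu\nabla\times\mathbf u)+\beta_0\mathbf u=\mathbf f\ \text{ in }\Omega,
\qquad \mathbf u\times\mathbf n=0\ \text{ on }\partial\Omega .
$$

Here $\beta_0>0$ is constant, and $\mu$ has a constant value $\mu_T>0$ on each element $T$.

A *mesh family* is a sequence of conforming, shape-regular, quasi-uniform simplicial meshes, or of uniform square or cubic meshes, with maximal diameter $h\to0$. Uniform meshes have $N$ squares or cubes per side. In units of $1/N$, the uniform simplicial mesh splits the cell with lowest corner $p$ into the simplices

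$$
[\,p,\ p+e_{\pi(1)},\ \dots,\ p+e_{\pi(1)}+\dots+e_{\pi(d)}\,],
$$

one for each permutation $\pi$. For $d=3$ this is the *Freudenthal mesh*. Constants $C$ depend only on the mesh family unless stated otherwise.

Let $n$ and $m$ count the interior edges and interior vertices. Lowest-order Nédélec elements give a positive definite matrix $A\in\mathbb R^{n\times n}$, and $G\in\mathbb R^{n\times m}$ denotes the discrete gradient. Let $\Phi_T\mathbf u$ be the vector of circulations of $\mathbf u$ around the outward-oriented faces of $T$ if $d=3$, and the circulation around $T$ if $d=2$. With $|\cdot|$ the Euclidean norm, standard scaling [10] gives

$$
\|\mathbf u\|_A^2\simeq h^{d-4}\sum_T\mu_T|\Phi_T\mathbf u|^2+\beta_0h^{d-2}|\mathbf u|^2. \tag{2.1}
$$

We will also use a *finiteness principle*. There are finitely many matrices of bounded size with entries $0,\pm1$, so their positive singular values are bounded away from zero.

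### 2.2. Vertex-patch smoothers

For any vertex $v$, let $V_v$ be the space of vectors supported on the interior edges at $v$. Write $\Pi_A(Y)$ for the $A$-orthogonal projection onto a subspace $Y$, or onto the range of a matrix $Y$. Set

$$
\Pi_v=\Pi_A(V_v),\qquad |\mathbf e|_*^2=\sum_v\|\Pi_v\mathbf e\|_A^2 .
$$

Let $\|\cdot\|_{A,v}$ be the energy norm on the elements containing $v$. An element has at most eight vertices, so for $\mathbf w_v\in V_v$,

$$
\Big\|\sum_v\mathbf w_v\Big\|_A^2\le8\sum_v\|\mathbf w_v\|_A^2,
\qquad
|\mathbf e|_*^2\le\sum_v\|\mathbf e\|_{A,v}^2\le8\|\mathbf e\|_A^2. \tag{2.2}
$$

The smoother of [17], called OSS-$\ell_1$, combines a multiplicative Schwarz sweep with a Jacobi step. The sweep applies $I-\Pi_v$ once for each interior vertex. The Jacobi step is $I-D^{-1}A$, where $D$ is diagonal and $D_{ii}=\sum_j|A_{ij}|$. We allow the vertices, and the two parts, to come in any order.

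The lower bounds hold for a larger class. Call an error propagator $E$ *patchwise with constant $\gamma$* if for every $\mathbf e$ there are $\mathbf w_v\in V_v$ with

$$
\mathbf e-E\mathbf e=\sum_v\mathbf w_v,\qquad \sum_v\|\mathbf w_v\|_A^2\le\gamma^2|\mathbf e|_*^2 .
$$

Since $(\mathbf e,\mathbf w_v)_A=(\Pi_v\mathbf e,\mathbf w_v)_A$, expanding the square gives

$$
\|E\mathbf e\|_A^2\ge\|\mathbf e\|_A^2-2\gamma|\mathbf e|_*^2. \tag{2.3}
$$

**Lemma 2.1.** *The following are patchwise.*

1. *Any sequence of exact corrections in subspaces of the $V_v$, with at most $k$ corrections per vertex. Here $\gamma=2k$.*
2. *The Jacobi step, with $\gamma=\max_v\deg v$.*
3. *A product $E_2E_1$ of patchwise propagators, with $\gamma=\gamma_1+\gamma_2(1+8\gamma_1)$.*

*Proof.* In case 1, let $\mathbf y_j$ be the successive corrections. Pythagoras' theorem and the Cauchy–Schwarz inequality give

$$
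\sum_j\|\mathbf y_j\|_A^2=\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2
\le2\sum_j(\mathbf e,\mathbf y_j)_A
\le2\sqrt k\,|\mathbf e|_*\Big(\sum_j\|\mathbf y_j\|_A^2\Big)^{1/2}.
$$

Hence $\sum_j\|\mathbf y_j\|_A^2\le4k|\mathbf e|_*^2$. Grouping the corrections by vertex costs another factor $k$.

In case 2, the correction on edge $i$ is $A_{ii}/D_{ii}\le1$ times the $A$-orthogonal projection of $\mathbf e$ onto the $i$th unit vector. Its norm is at most $\|\Pi_v\mathbf e\|_A$ for either endpoint $v$. Assign each edge to one endpoint.

In case 3, (2.2) gives $|E_1\mathbf e|_*\le(1+8\gamma_1)|\mathbf e|_*$, and we add the two decompositions. ∎

The class thus contains any fixed number of steps of OSS-$\ell_1$, of multiplicative vertex-patch relaxation, or of Hiptmair's hybrid Gauss–Seidel smoother. For OSS-$\ell_1$ there is a converse to (2.3).

**Lemma 2.2.** *If $E$ is the OSS-$\ell_1$ propagator, then*

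$$
\sum_{v\ \mathrm{interior}}\|\Pi_v\mathbf e\|_A^2\le C\big(\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2\big).
$$

*Proof.* Let $\mathbf w_v$ be the Schwarz corrections. Let $\mathbf y$ be the Jacobi correction if that step comes first, and zero otherwise. A Jacobi correction $\mathbf x$ lowers the squared energy norm by $\mathbf x^T(2D-A)\mathbf x\ge\|\mathbf x\|_A^2$, because $D-A$ is positive semidefinite. Therefore

$$
\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2\ge\|\mathbf y\|_A^2+\sum_v\|\mathbf w_v\|_A^2 .
$$

Moreover, $\Pi_v\mathbf e=\mathbf w_v+\Pi_v\mathbf y+\sum_u\Pi_v\mathbf w_u$, where $u$ runs over the earlier vertices that share an element with $v$. There are boundedly many such $u$. Square, sum over $v$, and apply (2.2) to $\mathbf y$. ∎

### 2.3. The critical fraction

For a smoother $E=I-M^{-1}A$ with $\|E\|_A<1$ and an interpolation $P\in\mathbb R^{n\times n_c}$, the two-grid propagator is $E_{TG}=E(I-\Pi_A(P))$. The matrix $\widetilde M=M(M+M^T-A)^{-1}M^T$ satisfies

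$$
\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2=\|A\mathbf e\|_{\widetilde M^{-1}}^2. \tag{2.4}
$$

If the rows of $R\in\mathbb R^{n_c\times n}$ define the coarse variables, the smoothing assumption of [17] is

$$
\|\mathbf z\|_{\widetilde M}^2\le C_{\rm sm}\|\mathbf z\|_A^2\qquad\text{for all }\mathbf z\in\ker R, \tag{2.5}
$$

with $C_{\rm sm}$ independent of $h$ and $\mu$.

**Definition 2.3.** Fix a mesh family and the OSS-$\ell_1$ smoother. A number $\theta$ is *admissible* if there is a $K<\infty$ with the following property. For all sufficiently fine meshes, all $\mu$, and all $\beta_0$, some $P$ with $n_c\le\theta n$ satisfies $\|E_{TG}\|_A^2\le1-1/K$. The *critical fraction* $\theta_*$ is the infimum of the admissible numbers.

## 3. Lower Bounds on the Coarse Dimension

### 3.1. Counting slow modes

Let $\mathcal H$ be a set of elements. Throughout Section 3,

$$
\mu=1\ \text{ on }\mathcal H,\qquad \mu=\mu_{\min}\le1\ \text{ elsewhere},\qquad \delta=\mu_{\min}+\beta_0h^2. \tag{3.1}
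$$

Define

$$
Z=\{\mathbf z:\Phi_T\mathbf z=0\text{ for all }T\in\mathcal H\},\qquad Z_v=Z\cap V_v .
$$

Let $W$ be the $A$-orthogonal complement of $\sum_vZ_v$ in $Z$. We show that relaxation is slow on $W$, and then estimate the dimension of $W$.

**Lemma 3.1.** *Every $\mathbf e\in Z$ satisfies*

$$
|\mathbf e|_*^2\le2\sum_v\|\Pi_A(Z_v)\mathbf e\|_A^2+C\delta\|\mathbf e\|_A^2 .
$$

*In particular, $|\mathbf e|_*^2\le C\delta\|\mathbf e\|_A^2$ on $W$.*

*Proof.* Let $A_0$ be the matrix for $\mu\equiv\mu_{\min}$. Its energy is at most that of $A$ on every element, and $A\mathbf z=A_0\mathbf z$ for $\mathbf z\in Z$.

Split $\mathbf w\in V_v$ as $\mathbf w_0+\mathbf w_1$, where $\mathbf w_0$ is the Euclidean projection onto $Z_v$. The finiteness principle gives $|\mathbf w_1|^2\le C\sum_{T\in\mathcal H}|\Phi_T\mathbf w|^2$. By (2.1),

$$
\|\mathbf w_1\|_{A_0}^2\le C\delta h^{d-4}|\mathbf w_1|^2\le C\delta\|\mathbf w\|_A^2 .
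$$

Put $\mathbf p=\Pi_A(Z_v)\mathbf e$. Then $\mathbf e-\mathbf p$ lies in $Z$, is $A$-orthogonal to $\mathbf w_0$, and satisfies $\|\mathbf e-\mathbf p\|_{A,v}\le\|\mathbf e\|_{A,v}$. Consequently,

$$
(\mathbf e,\mathbf w)_A=(\mathbf p,\mathbf w)_A+(\mathbf e-\mathbf p,\mathbf w_1)_{A_0}
\le\big(\|\mathbf p\|_A+C\sqrt\delta\,\|\mathbf e\|_{A,v}\big)\|\mathbf w\|_A .
$$

The factor in parentheses bounds $\|\Pi_v\mathbf e\|_A$. Square, sum over $v$, and use (2.2). ∎

To describe $Z_v$, orient the edges at $v$ away from $v$ and give boundary edges the value zero. An element $T\ni v$ has $d$ edges at $v$. For $\mathbf w\in V_v$, the entries of $\Phi_T\mathbf w$ are zeros and the pairwise differences of the values on these edges. Thus

$$
\Phi_T\mathbf w=0\iff\mathbf w\text{ is constant on the edges of }T\text{ at }v. \tag{3.2}
$$

Relate two edges at $v$ if they lie in a common element of $\mathcal H$, and take the equivalence relation that this generates. We call its classes the *$\mathcal H$-classes at $v$*. Let $c_v$ count the classes with more than one edge.

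Let $n_{\mathcal H}$ count the interior edges contained in elements of $\mathcal H$. For $d=3$, let $f_{\mathcal H}$ count the distinct faces of these elements. Define the Euler-type count

$$
b(\mathcal H)=
\begin{cases}
n_{\mathcal H}-|\mathcal H|-\sum_vc_v,&d=2,\\[2pt]
n_{\mathcal H}-f_{\mathcal H}+|\mathcal H|-\sum_vc_v,&d=3.
\end{cases}
$$

**Lemma 3.2.** $\dim W\ge b(\mathcal H)$.

*Proof.* For $d=2$, the space $Z$ is defined by $|\mathcal H|$ equations. For $d=3$, it is defined by the vanishing of $f_{\mathcal H}$ circulations, which sum to zero over the boundary of each element. These $|\mathcal H|$ relations are independent, because a nonzero linear combination of elements has nonzero boundary. Hence $\dim Z\ge n-f_{\mathcal H}+|\mathcal H|$.

By (3.2), $Z_v$ is spanned by the indicator vectors of the classes at $v$ that contain no boundary edge. A one-edge class is an edge that lies in no element of $\mathcal H$. Therefore

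$$
\dim\sum_vZ_v\le n-n_{\mathcal H}+\sum_vc_v .
$$

Subtracting proves the claim. ∎

**Theorem 3.3.** *Let $\mu$ be given by (3.1), and let $E_1,E_2$ be patchwise with constant $\gamma$. Every matrix $X$ of rank less than $b(\mathcal H)$ satisfies*

$$
\|E_2(I-X)E_1\|_A^2\ge1-C_\gamma\delta. \tag{3.3}
$$

*If $E_1=I-M^{-1}A$ has $\|E_1\|_A<1$ and $R$ has fewer than $b(\mathcal H)$ rows, then (2.5) requires $C_{\rm sm}\ge1/(C_\gamma\delta)$.*

*Proof.* By Lemma 3.2, there is a nonzero $\mathbf e\in W$ with $XE_1\mathbf e=0$. The cycle maps $\mathbf e$ to $E_2E_1\mathbf e$. Lemmas 2.1 and 3.1, together with (2.3), give (3.3).

Next choose a nonzero $\mathbf z\in W\cap\ker R$. By (2.3), (2.4), and Lemma 3.1,

$$
\|\mathbf z\|_A^4\le\|\mathbf z\|_{\widetilde M}^2\,\|A\mathbf z\|_{\widetilde M^{-1}}^2
\le C_\gamma\delta\,\|\mathbf z\|_{\widetilde M}^2\,\|\mathbf z\|_A^2 .\qquad∎
$$

Only the rank of $X$ enters. The theorem therefore covers non-Galerkin corrections, and it covers linear multilevel cycles whose first coarse level has fewer than $b(\mathcal H)$ unknowns.

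### 3.2. Extremal coefficient patterns

To make $b(\mathcal H)$ large, we join all edges at each vertex into one class while imposing few circulation constraints. A related extremal problem, that of maximizing the cavities of a polycube, is treated in [15].

**Lemma 3.4.** *The Freudenthal mesh has a periodic set of elements, with period independent of $N$ in mesh units, such that*

$$
b(\mathcal H)=\tfrac{13}{12}N^3+O(N^2)=\tfrac{13}{84}\,n+O(N^2).
$$

*Proof.* We construct the pattern on the infinite mesh.

*Coordinates.* Apply the linear map that sends $e_1,e_2,e_3$ to $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$. The vertices become the integer points whose three coordinates have equal parity. Each vertex has six *long* edges $\pm2e_i$ and eight *short* edges $(\pm1,\pm1,\pm1)$. The 24 tetrahedra at $v$ are

$$
[ab]_v=\operatorname{conv}\{v,\ v+2a,\ v+a+b\pm a\times b\},
$$

where $a,b$ are perpendicular signed unit vectors. We abbreviate $e_i$ by $i$ and $-e_i$ by $\bar i$. The edges of $[ab]_v$ at $v$ are the long edge $2a$ and the two short edges $a+b\pm a\times b$.

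*Symmetries.* Let $\Gamma_0$ be the group of maps that fix $z$ and, up to a translation in $4\mathbb Z^2$, send $(x,y)$ to one of

$$
(x,y),\qquad(2-x,-y),\qquad(-x,y+2),\qquad(x+2,2-y).
$$

It acts simply transitively on the vertices at each height $z$. Let $\Gamma$ be generated by $\Gamma_0$ and the two half-turns

$$
\sigma_\pm(x,y,z)=(1-y,\ 1-x,\ \pm3-z).
$$

All these maps preserve the mesh. Conjugation by $\sigma_\pm$ fixes the second map in the list and exchanges the last two, so $\sigma_\pm$ normalize $\Gamma_0$. Also, $\sigma_+\sigma_-$ is translation by $(0,0,6)$. It follows that each vertex is carried by exactly one element of $\Gamma$ into the set consisting of

$$
v_0=(0,0,0),\qquad v_+=(1,1,1),\qquad v_-=(1,1,-1).
$$

*The pattern.* Let $\mathcal H$ be the union of the $\Gamma$-orbits of the eight tetrahedra below. For each listed vertex, apply the element of $\Gamma$ that carries it to $v_0$, $v_+$, or $v_-$. The right column gives the resulting images of the tetrahedron, in the same order.

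| Vertices | Images |
|---|---|
| $(0,0,0),\ (2,0,0),\ (1,1,1),\ (1,1,-1)$ | $[12]_0,\ [1\bar2]_0,\ [\bar3\bar2]_+,\ [3\bar2]_-$ |
| $(0,0,0),\ (0,2,0),\ (1,1,1),\ (1,1,-1)$ | $[21]_0,\ [\bar2\bar1]_0,\ [\bar3\bar1]_+,\ [3\bar1]_-$ |
| $(0,0,0),\ (0,0,2),\ (1,1,1),\ (-1,1,1)$ | $[32]_0,\ [3\bar1]_+,\ [\bar1\bar2]_+,\ [12]_+$ |
| $(0,0,0),\ (0,0,-2),\ (1,1,-1),\ (-1,1,-1)$ | $[\bar32]_0,\ [\bar3\bar1]_-,\ [\bar1\bar2]_-,\ [12]_-$ |
| $(0,0,0),\ (-2,0,0),\ (-1,-1,1),\ (-1,1,1)$ | $[\bar13]_0,\ [\bar13]_0,\ [2\bar3]_+,\ [2\bar3]_+$ |
| $(1,1,1),\ (1,-1,1),\ (0,0,2),\ (2,0,2)$ | $[\bar23]_+$ four times |
| $(1,1,-1),\ (1,-1,-1),\ (0,0,-2),\ (2,0,-2)$ | $[\bar2\bar3]_-$ four times |
| $(1,1,-1),\ (1,3,-1),\ (0,2,-2),\ (2,2,-2)$ | $[2\bar3]_-$ four times |

By the uniqueness just noted, the table contains every element of $\mathcal H$ at the three representative vertices. These elements are

$$
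\begin{aligned}
v_0:&\quad[12],\ [21],\ [1\bar2],\ [32],\ [\bar32],\ [\bar13],\ [\bar2\bar1],\\
v_+:&\quad[\bar3\bar2],\ [\bar3\bar1],\ [2\bar3],\ [\bar1\bar2],\ [12],\ [\bar23],\ [3\bar1],\\
v_-:&\quad[3\bar2],\ [3\bar1],\ [\bar1\bar2],\ [\bar2\bar3],\ [\bar3\bar1],\ [2\bar3],\ [12].
\end{aligned}
$$

*The count.* In each list, the first two tetrahedra share two edges at the vertex, and hence a face. Each later tetrahedron shares exactly one edge at the vertex with the union of its predecessors. So $4+5\cdot2=14$ edges, that is, all of them, form a single class. Every vertex thus lies in $7$ elements of $\mathcal H$ and in $21-1=20$ of their faces, and it has $c_v=1$.

Restrict the pattern to $\Omega$. Since $n=7N^3+O(N^2)$,

$$
b(\mathcal H)=\Big(7-\frac{20}3+\frac74-1\Big)N^3+O(N^2)=\frac{13}{12}N^3+O(N^2).\qquad∎
$$

**Lemma 3.5.** *There are periodic sets $\mathcal H$ for which $b(\mathcal H)/n$ equals $1/9+O(h)$ on uniform triangles, and $1/8+O(h)$ on uniform squares and cubes. For every $\theta<1/4$, there is a tetrahedral mesh family with sets $\mathcal H$ such that $b(\mathcal H)>\theta n$.*

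*Proof.* In the first three patterns, all edges at an interior vertex form one class.

*Triangles.* The triangles $[p,p+e_1,p+e_1+e_2]$ with $p_1+p_2\equiv0\pmod3$ contain each interior vertex exactly once. Let $\mathcal H$ consist of all other triangles. Up to $O(N)$, we have $b(\mathcal H)=(3-\frac53-1)N^2$ and $n=3N^2$.

*Squares.* Let $\mathcal H$ omit exactly the squares with $p_1$ and $p_2$ both even. Up to $O(N)$, we have $b(\mathcal H)=(2-\frac34-1)N^2$ and $n=2N^2$.

*Cubes.* Let $\mathcal H$ consist of the cubes with $p\equiv(0,0,0)$, $(0,0,1)$, or $(1,1,0)\pmod2$. After reflections, those at an interior vertex occupy the octants $(+,+,+)$, $(+,+,-)$, and $(-,-,+)$. Each period of eight cubes contributes three elements and $18-2=16$ faces. Up to $O(N^2)$, we have $b(\mathcal H)=(3-2+\frac38-1)N^3$ and $n=3N^3$.

*General tetrahedra.* We use joins of two paths, a standard source of large Betti numbers; compare [6]. Each Freudenthal tetrahedron has two opposite long edges. Divide them into $k=2q+1$ equal parts, with points $a_0,\dots,a_k$ and $a'_0,\dots,a'_k$. Replace the tetrahedron by the $k^2$ tetrahedra $[a_i,a_{i+1},a'_j,a'_{j+1}]$. Each old face becomes a fan over its unique long edge, so the mesh is conforming. For fixed $q$, these meshes form a mesh family.

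In each old tetrahedron, put the elements $[a_{2i-1},a_{2i},a'_{2j-1},a'_{2j}]$, $1\le i,j\le q$, into $\mathcal H$. They contain $4q^2$ edges interior to the old tetrahedron, and they contribute at most $3q^2$ to $f_{\mathcal H}-|\mathcal H|$. They use $4q$ vertices, and those containing a given vertex share an edge there. So they contribute at most $4q$ to $\sum_vc_v$. Hence

$$
\frac{b(\mathcal H)}n\ge\frac{q^2-4q}{(k+1)^2+2k}\qquad(q\ge4),
$$

and the right side tends to $1/4$ as $q\to\infty$. ∎

### 3.3. Consequences for nodal and geometric coarsening

**Corollary 3.6.** *Consider the Freudenthal mesh with $N$ sufficiently large, the pattern of Lemma 3.4, and a fixed number of OSS-$\ell_1$ steps. If $n_c\le m$, then every $R$ and every $P$ satisfy*

$$
C_{\rm sm}\ge\frac1{C(\mu_{\min}+\beta_0h^2)},
\qquad
\|E_{TG}\|_A^2\ge1-C(\mu_{\min}+\beta_0h^2),
$$

*where $C$ depends only on the number of steps. This applies to both coarsenings of [17], for every choice of coarse nodes and paths.*

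*Proof.* For large $N$, we have $m=(N-1)^3<b(\mathcal H)$, so Theorem 3.3 applies. In [17, Section 3 and Algorithm 4.3], each coarse variable belongs to a path through an interior vertex, and different paths have different middle vertices. Hence $n_c\le m$. ∎

For fixed $\beta_0$ and $\mu_{\min}\le h^2$, the convergence factor is $1-O(h^2)$. A coefficient-dependent choice of coarse nodes does not help. Neither do longer paths, as long as each has an intermediate vertex of its own.

On cubes, geometric coarsening keeps the critical fraction to leading order. It fails as well, because too little room remains for smooth gradients.

**Theorem 3.7.** *Consider the cubic mesh with $N$ sufficiently large and the pattern of Lemma 3.5. If $E_1,E_2$ are patchwise with constant $\gamma$ and $\operatorname{rank}X\le n/8$, then*

$$
\|E_2(I-X)E_1\|_A^2\ge1-C_\gamma(\delta+h^{2/3}).
$$

*Proof.* At an interior vertex, $Z_v$ is spanned by the column $G(:,v)$. Every interior edge lies in a cube of $\mathcal H$. At a boundary vertex its class therefore contains a boundary edge, so $Z_v=\{0\}$.

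Choose a positive integer $J\le CN^{2/3}$ with $b(\mathcal H)+J^3>n/8$. For large $N$, we have $J<N$. Let $Y$ be spanned by the nodal vectors of the functions $\prod_{i=1}^3\sin(k_i\pi x_i)$, $1\le k_i\le J$. The matrix $L=G^TAG$ is $\beta_0$ times the trilinear stiffness matrix. Its diagonal entries are comparable to $\beta_0h$, and these nodal vectors are eigenvectors with eigenvalues at most $C\beta_0h^3J^2$.

The space $W$ is $A$-orthogonal to the range of $G$. Thus $W\oplus GY\subset Z$ has dimension greater than $n/8$. For $\mathbf e=\mathbf w+G\phi$ in this space,

$$
\sum_v\|\Pi_A(Z_v)\mathbf e\|_A^2=\sum_{v\ \mathrm{interior}}\frac{(L\phi)_v^2}{L_{vv}}
\le Ch^2J^2\,\phi^TL\phi\le Ch^{2/3}\|\mathbf e\|_A^2 .
$$

Lemma 3.1 gives $|\mathbf e|_*^2\le C(\delta+h^{2/3})\|\mathbf e\|_A^2$. Now repeat the proof of (3.3) with $W\oplus GY$ in place of $W$. ∎

## 4. Coefficient-Dependent Coarsening

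We now allow arbitrary $\mu$. Following the generalized AMG approach [7], we first construct the fine space $\ker R=\operatorname{range}(S)$. We then use ideal interpolation, which will be sparse.

### 4.1. Construction of the fine variables

Fix $\varepsilon\in(0,1)$, and cut $\Omega$ into boxes along the hyperplanes $x_i\in(h/\varepsilon)\mathbb Z$. Let $U$ consist of the interior vertices at distance greater than $h$ from all these hyperplanes. Then:

- at most $C(\varepsilon+h)n$ vertices lie outside $U$;
- each box contains at most $C\varepsilon^{-d}$ vertices;
- vertices of $U$ in different boxes share no element, so their patch spaces are $A$-orthogonal and have disjoint supports.

For a set $Q$ of edges at $v$, let $\mathbf 1_Q\in V_v$ be its indicator vector, with edges oriented away from $v$.

**Algorithm 4.1** (construct $S$).

1. Order the elements as $T_1,T_2,\dots$ with $\mu_{T_1}\ge\mu_{T_2}\ge\cdots$.
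2. Initialize $S$ with the columns $G(:,v)$, $v\in U$. At each $v\in U$, put every edge in a class of its own.
3. For $i=1,2,\dots$:
   - Call a class $Q$ at a vertex $v\in T_i\cap U$ *eligible* if it contains exactly one edge of $T_i$.
   - Choose a maximal collection of eligible classes whose vectors $\Phi_{T_i}\mathbf 1_Q$ are linearly independent. Append their indicators to $S$.
   - At each $v\in T_i\cap U$, merge the classes that contain edges of $T_i$.

At the start of step $i$, the classes are the $\{T_1,\dots,T_{i-1}\}$-classes. By (3.2), a column $\mathbf s$ appended at that step satisfies

$$
\Phi_{T_l}\mathbf s=0\qquad\text{for all }l<i. \tag{4.1}
$$

**Lemma 4.1.** *The columns $\mathbf s_j$ of $S$ are linearly independent. Every $\mathbf z=\sum_j\alpha_j\mathbf s_j$ satisfies*

$$
\sum_j\alpha_j^2\|\mathbf s_j\|_A^2\le C_\varepsilon\|\mathbf z\|_A^2,
$$

*where $C_\varepsilon$ is independent of $h$, $\mu$, and $\beta_0$.*

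*Proof.* By orthogonality, it suffices to treat the columns of one box. There are at most $C_\varepsilon$ of them.

Let $B_i$ be the matrix with columns $(\Phi_{T_1}\mathbf s,\dots,\Phi_{T_i}\mathbf s)$, where $\mathbf s$ runs over the columns appended in steps $1,\dots,i$. By (4.1), $B_i$ is block triangular. Its diagonal blocks are injective by construction, so $B_i$ is injective. Its entries are $0,\pm1$, and it has at most $C_\varepsilon$ nonzero rows.

Gradient columns and later columns have zero circulation on $T_1,\dots,T_i$. If $\mathbf s_j$ was appended at step $i$, the finiteness principle therefore gives

$$
\alpha_j^2\le C_\varepsilon\sum_{l\le i}|\Phi_{T_l}\mathbf z|^2. \tag{4.2}
$$

So $\mathbf z=0$ forces the coefficients of all appended columns to vanish. Since $G$ is injective, all columns are independent. A second use of the finiteness principle gives $\alpha_j^2\le C_\varepsilon|\mathbf z|^2$ for every $j$.

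By (2.1), (4.1), and the ordering, a column appended at step $i$ satisfies

$$
\|\mathbf s_j\|_A^2\le C\big(\mu_{T_i}h^{d-4}+\beta_0h^{d-2}\big).
$$

For a gradient column, only the second term is present. Use (4.2) and $\mu_{T_i}\le\mu_{T_l}$ for the first term, and $\alpha_j^2\le C_\varepsilon|\mathbf z|^2$ for the second. Then (2.1) yields $\alpha_j^2\|\mathbf s_j\|_A^2\le C_\varepsilon\|\mathbf z\|_A^2$. Sum over the columns of the box. ∎

The next lemma shows that the algorithm finds enough columns for every ordering of the elements.

**Lemma 4.2.** *The matrix $S$ has at least $\sum_{v\in U}s(v)$ columns, where*

$$
s(v)=
\begin{cases}
(\deg v+2)/3&\text{on triangles},\\
7/4&\text{on squares},\\
21/8&\text{on cubes},\\
(3\deg v+5)/8&\text{on tetrahedra, if }\deg v\text{ is odd},\\
(3\deg v+5)/8+1/24&\text{on tetrahedra, if }\deg v\text{ is even}.
\end{cases}
$$

*Proof.* Let $r_T$ count the columns appended when $T$ is processed. For $v\in T\cap U$, let $\ell_{v,T}\in\{0,\dots,d-1\}$ be the decrease in the number of classes at $v$ during that step. The link of an interior vertex is connected, so only one class remains at the end. Hence

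$$
\sum_{T\ni v}\ell_{v,T}=\deg v-1. \tag{4.3}
$$

For $d=2$, we have $r_T=1$ whenever some $\ell_{v,T}=1$. Thus $r_T\ge\frac13\sum_v\ell_{v,T}$ on triangles and $r_T\ge\frac14\sum_v\ell_{v,T}$ on squares. Summing, and adding one gradient column per vertex, proves these cases.

For $d=3$, define weights by $g(0)=0$ and

$$
(g(1),g(2))=\big(\tfrac5{12},\tfrac34\big)\ \text{ on tetrahedra},
\qquad
(g(1),g(2))=\big(\tfrac38,\tfrac58\big)\ \text{ on cubes}.
$$

We claim that

$$
r_T\ge\sum_{v\in T\cap U}g(\ell_{v,T}). \tag{4.4}
$$

An eligible class $Q$ contains one edge of $T$. The vector $\Phi_T\mathbf 1_Q$ has entries $+1$ and $-1$ on the two faces through that edge, and zeros elsewhere. Join these two faces, for every eligible $Q$. This defines a graph on the faces of $T$, and $r_T$ is the rank of its incidence matrix. So $r_T=\sum_F(|F|-1)$, where $F$ runs over the components.

If $\ell_{v,T}=1$, one class at $v$ is eligible, and two faces at $v$ lie in a common component. If $\ell_{v,T}=2$, all three faces at $v$ do. Let $p_F$ and $q_F$ count the vertices of $T$ that lie on exactly two and exactly three faces of $F$. Since $g(1)\le g(2)$, it suffices to check that

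$$
p_F\,g(1)+q_F\,g(2)\le|F|-1 .
$$

The table lists all connected sets of at least two faces, up to symmetry.

| Element | Set $F$ | $(p_F,q_F)$ | Left side | Right side |
|---|---|---|---|---|
| Tetrahedron | two faces | $(2,0)$ | $5/6$ | $1$ |
| Tetrahedron | three faces | $(3,1)$ | $2$ | $2$ |
| Tetrahedron | four faces | $(0,4)$ | $3$ | $3$ |
| Cube | two faces | $(2,0)$ | $3/4$ | $1$ |
| Cube | three at a corner | $(3,1)$ | $7/4$ | $2$ |
| Cube | three in a strip | $(4,0)$ | $3/2$ | $2$ |
| Cube | all but two opposite faces | $(8,0)$ | $3$ | $3$ |
| Cube | all but two adjacent faces | $(4,2)$ | $11/4$ | $3$ |
| Cube | five faces | $(4,4)$ | $4$ | $4$ |
| Cube | six faces | $(0,8)$ | $5$ | $5$ |

This proves (4.4). Since $g(1)\ge g(2)/2$, equation (4.3) gives

$$
\sum_{T\ni v}g(\ell_{v,T})\ge\tfrac12g(2)(\deg v-1).
$$

If $\deg v$ is even, some $\ell_{v,T}$ equals $1$, and the bound improves by $g(1)-g(2)/2$. This gain is $1/24$ on tetrahedra and $1/16$ on cubes. Adding the gradient column gives $s(v)$. ∎

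### 4.2. Jump-independent two-grid convergence

Choose $R$ with orthonormal rows and $\ker R=\operatorname{range}(S)$ as follows. For each box, complete the range of its columns orthogonally within the edges of its patches. For every remaining edge, take the corresponding unit vector. The ideal interpolation is

$$
P_\star=\big(I-S(S^TAS)^{-1}S^TA\big)R^T .
$$

**Theorem 4.3.** *Fix a mesh family and $\varepsilon\in(0,1)$. For all $\mu$ and $\beta_0$, the matrices $R$, $P_\star$, and $P_\star^TAP_\star$ have at most $C_\varepsilon$ nonzeros in each row and column. With one OSS-$\ell_1$ step, (2.5) holds with $C_{\rm sm}\le C_\varepsilon$, and*

$$
\|E_{TG}\|_A^2\le1-1/C_\varepsilon .
$$

*Here $C_\varepsilon$ is independent of $h$, $\mu$, and $\beta_0$. Moreover, $n_c/n\le\bar\theta+C(\varepsilon+h)$, where*

$$
\bar\theta=
\begin{cases}
1/9&\text{on any triangular family},\\
1/8&\text{on uniform squares and cubes},\\
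13/84&\text{on the Freudenthal mesh},\\
1/4-5m/(8n)&\text{on any tetrahedral family}.
\end{cases}
$$

*Proof.* The matrix $S^TAS$ is block diagonal, with one block of bounded size per box. Each of $S$, $(S^TAS)^{-1}$, $A$, and $R$ therefore has boundedly many nonzeros in every row and column. So do their products.

Let $\mathbf z\in\ker R$. Grouping the columns of $S$ by vertex, Lemma 4.1 gives $\mathbf z=\sum_{v\in U}\mathbf z_v$ with $\mathbf z_v\in V_v$ and $\sum_v\|\mathbf z_v\|_A^2\le C_\varepsilon\|\mathbf z\|_A^2$. By Lemma 2.2 and (2.4), every $\mathbf e$ satisfies

$$
(\mathbf z,\mathbf e)_A=\sum_{v\in U}(\mathbf z_v,\Pi_v\mathbf e)_A\le C_\varepsilon\|\mathbf z\|_A\,\|A\mathbf e\|_{\widetilde M^{-1}} .
$$

The choice $\mathbf e=A^{-1}\widetilde M\mathbf z$ proves (2.5). The choice $\mathbf e=\mathbf z$ gives $\|E\mathbf z\|_A^2\le(1-1/C_\varepsilon)\|\mathbf z\|_A^2$, after enlarging $C_\varepsilon$. Since $I-\Pi_A(P_\star)=\Pi_A(S)$, the two-grid bound follows.

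Finally, Lemmas 4.1 and 4.2 give $n_c\le n-\sum_{v\in U}s(v)$. Up to errors of size $C(\varepsilon+h)n$, we have $|U|=m$ and $\sum_{v\in U}\deg v=2n$. To the same accuracy, the upper bound for $n_c$ is:

- $n-(2n+2m)/3=n/9$ on triangles, where $n=3m$ by Euler's formula;
- $(2-\frac74)m=n/8$ on squares;
- $(3-\frac{21}8)m=n/8$ on cubes;
- $(7-\frac{71}{12})m=\frac{13}{84}n$ on the Freudenthal mesh;
- $n-(6n+5m)/8$ on general tetrahedra. ∎

**Corollary 4.4.** *The critical fraction is $1/9$ on uniform triangles, $1/8$ on uniform squares and cubes, and $13/84$ on the Freudenthal mesh. On cubes, $1/8$ itself is not admissible. Every triangular mesh family has $\theta_*\le1/9$. Every tetrahedral mesh family has $\theta_*<1/4$, and the supremum over these families is $1/4$.*

*Proof.* The upper bounds follow from Theorem 4.3, since $\varepsilon$ is arbitrary. The tetrahedral inequality is strict because bounded vertex degree gives $m\ge n/C$ on fine meshes.

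For the lower bounds, fix $\beta_0$, take $\mu_{\min}=h^2$, and let $h\to0$. Then $\delta\to0$, and we apply Theorem 3.3 to the patterns of Lemmas 3.4 and 3.5. Theorem 3.7 excludes the endpoint on cubes. ∎

The values are the same for any fixed number of OSS-$\ell_1$ steps. Further steps cannot increase the error, and the lower bounds hold for all patchwise smoothers.

## 5. Conclusions

With vertex-patch relaxation, the three-dimensional method of [17] is limited by the number of its coarse variables. On the Freudenthal mesh, robustness to all curl–curl coefficient jumps requires asymptotically $13/12$ coarse variables per vertex. Its nodal coarsenings supply at most one. Improving the interpolation cannot close this gap, so a robust method must keep more coarse variables or use a stronger smoother.

The first option is available at every ratio above the critical one, with sparse interpolation and no smoothing assumption. In particular, coarsening by a factor of four suffices on sufficiently fine meshes of any shape-regular, quasi-uniform tetrahedral family. The constants in this construction come from a finiteness argument, and we have not assessed them numerically. A multilevel version, and the critical fractions for larger patches, are not treated here.

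## References

[1] D. N. Arnold, R. S. Falk, and R. Winther, *Multigrid in H(div) and H(curl)*, Numer. Math., 85 (2000), pp. 197–217.

[2] S. S. Bhattacharjee, *Parameter-robust subspace correction with multiple semidefinite penalties*, arXiv:2608.30265, 2026.

[3] N. Bootland, V. Dolean, F. Nataf, and P.-H. Tournier, *A robust and adaptive GenEO-type domain decomposition preconditioner for H(curl) problems in three-dimensional general topologies*, arXiv:2311.18783, 2023.

[4] J. Brannick, F. Cao, K. Kahl, R. D. Falgout, and X. Hu, *Optimal interpolation and compatible relaxation in classical algebraic multigrid*, SIAM J. Sci. Comput., 40 (2018), pp. A1473–A1493.

[5] E. T. Chung, L. Jiang, and Y. Wang, *Topological spectral gap, multiscale Weyl's law, and homogenization in high-contrast PDEs*, arXiv:2606.16251, 2026.

[6] H. Edelsbrunner and J. Pach, *Maximum Betti numbers of Čech complexes*, Discrete Comput. Geom., 75 (2026), pp. 597–624.

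[7] R. D. Falgout and P. S. Vassilevski, *On generalizing the algebraic multigrid framework*, SIAM J. Numer. Anal., 42 (2004), pp. 1669–1693.

[8] I. G. Graham and M. J. Hagger, *Unstructured additive Schwarz–conjugate gradient method for elliptic problems with highly discontinuous coefficients*, SIAM J. Sci. Comput., 20 (1999), pp. 2041–2066.

[9] R. Hiptmair, *Multigrid method for Maxwell's equations*, SIAM J. Numer. Anal., 36 (1998), pp. 204–225.

[10] R. Hiptmair, *Finite elements in computational electromagnetism*, Acta Numer., 11 (2002), pp. 237–339.

[11] J. Jones and B. Lee, *A multigrid method for variable coefficient Maxwell's equations*, SIAM J. Sci. Comput., 27 (2006), pp. 1689–1708.

[12] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404, 2026.

[13] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci., 17 (2007), pp. 1937–1963.

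[14] C. Ma and Y. Zhang, *Multiscale model reduction and two-level Schwarz preconditioner for H(curl) elliptic problems*, arXiv:2506.07381, 2025.

[15] G. Malen, F. Manin, and É. Roldán, *High-dimensional holeyominoes*, Electron. J. Combin., 29 (2022), P3.15.

[16] J. Schöberl, *Multigrid methods for a parameter dependent problem in primal variables*, Numer. Math., 84 (1999), pp. 97–119.

[17] T. Shen, J. Brannick, R. Falgout, K. Kahl, and J. Schroder, *Nodal coarsening and approximate ideal interpolation for H(curl) in algebraic multigrid*, arXiv:2602.23613, 2026.

[18] S. A. Vavasis, *Stable finite elements for problems with wild coefficients*, SIAM J. Numer. Anal., 33 (1996), pp. 890–916.
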